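\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[round]{natbib}
\usepackage{times}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\cor}{cor}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Ln}{Ln}
\DeclareMathOperator{\Rad}{Rad}
\DeclareMathOperator{\Eval}{Eval}
\DeclareMathOperator{\E}{\mathbb{E}}
\newcommand{\errst}{\mathrm{err}^{*}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

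\title{Sample-Near-Optimal Agnostic Boosting with an Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agnostic boosting uses a weak learner to compete with the best classifier in a reference class under an arbitrary data distribution.
Da Cunha, H{\o}gsgaard, and Paudice showed that this can be done with a near-optimal number of samples, in time polynomial in that number when the other parameters are fixed.
We give a short proof of their theorem, for the same algorithm and with no loss in the explicit constants.
The statistical analysis becomes three applications of one inequality.
The proof quotes only the Sauer--Shelah lemma and Hoeffding's lemma.
\end{abstract}

\noindent\textbf{Keywords:} Agnostic boosting, majority votes, symmetrization.

\section{Introduction}\label{sec:intro}

Boosting \citep{Schapire90} assembles an accurate classifier out of many mediocre ones.
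Fix an input space $\cX$, a reference class $\cF\subseteq\{\pm1\}^{\cX}$, and a distribution $\cD$ on $\cX\times\{\pm1\}$, and write
\[
  \err_{\cD}(h)=\mathbb{P}_{(x,y)\sim\cD}[h(x)\ne y],
  \qquad
  \cor_{\cD}(h)=\E_{(x,y)\sim\cD}[y\,h(x)].
\]
Classical methods such as AdaBoost \citep{FS97} are designed for the realizable case, in which some member of $\cF$ has error zero.
The agnostic model \citep{Haussler92,KSS94} allows any $\cD$ and asks for error close to $\errst=\inf_{f\in\cF}\err_{\cD}(f)$.
Boosting in this model goes back to \citet{BLM01}.
The notion of weak learner used here is that of \citet{GS24}.

\begin{definition}[Agnostic Weak Learner]\label{def:weak}
A $(\gamma_0,\eps_0,\delta_0,m_0)$ agnostic weak learner for $\cF$ with base class $\cH\subseteq\{\pm1\}^{\cX}$ is an algorithm $\cW$ that maps $m_0$ examples and an independent random seed to a hypothesis $w\in\cH$, with the following guarantee.
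If the examples are drawn independently from any distribution $\cD'$, then with probability at least $1-\delta_0$,
\[
  \cor_{\cD'}(w)\ge\gamma_0\sup_{f\in\cF}\cor_{\cD'}(f)-\eps_0 .
\]
\end{definition}

When $\cH$ has VC dimension $d$, reaching error $\errst+\eps$ can require $\tilde\Omega(d/(\gamma_0^2\eps^2))$ samples.
This was proved by \citet{CHPS25}, who nearly matched it with an exponential-time algorithm.
The following theorem of \citet{CHP26} attains essentially the same sample complexity much faster.

\begin{theorem}[Asymptotic version of Theorem~\ref{thm:full}]\label{thm:main}
Let $\cW$ be as in Definition~\ref{def:weak}, with $\gamma_0,\eps_0,\delta_0\in(0,1)$ and $\theta=(\gamma_0-\eps_0)/2>0$.
Let $\cH$ have VC dimension $d\ge1$ and dual VC dimension $d^*\ge1$.
For every $\cD$ and $\delta\in(0,1)$, with probability at least $1-\delta$ the output $v$ of Algorithm~\ref{alg:main} on $S\sim\cD^n$ satisfies
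\[
  \err_{\cD}(v)\le\errst+O\!\left(\sqrt{\errst\cdot\frac{d'\Ln(n/d')+\ln(1/\delta)}{n}}+\frac{d'\Ln(n/d')+\ln(1/\delta)}{n}\right),
\]
where $d'=O(Td\ln T)$ and $T=O(\min\{d^*,\ln n\}/\theta^2)$.
If $n=\Omega(\max\{dT,\ln(1/\delta)\})$, the algorithm makes $O(n^{m_0+3})$ calls to $\cW$ and takes time at most
\[
  \Eval_{\cH}(1)\cdot n^{O(m_0\min\{d^*,\,\ln n\}/\theta^2)},
\]
where $\Eval_{\cH}(1)$ is the cost of evaluating one base hypothesis at one point.
\end{theorem}

This paper gives a simpler proof.
We keep the original plan for constructing a good majority vote, which is to simulate boosting and then prune.
The simplification comes from two observations.

The first replaces the whole statistical analysis.
The original proof conditions $\cD$ on a near-optimal $f\in\cF$ being correct.
It treats separately the case where this event is rare, controls the random size of the conditioned sample by a Chernoff bound, and bounds the VC dimension of majority votes.
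It then combines Bernstein's inequality with two applications of the uniform empirical Bernstein inequality of \citet{MP09}.
None of these steps is needed.
Once a fixed offset is added to every error, passing between the distribution and the two halves of the sample costs only a multiplicative factor.
Three such passages lead from the output to $f$, and their factors multiply.

The second concerns pruning, for which the original proof quotes the sharp Rademacher bound for VC classes.
That bound is normally obtained from a packing theorem and an entropy integral.
We prove it by a direct recursion: the probability that two vectors agree on random coordinates cancels the exponential moment of their difference.

\section{Related works}\label{sec:related}

Efficient agnostic boosters with larger sample complexity were given by \citet{KK09}, \citet{Feldman10}, and \citet{GS24}, among others; \citet[Section~2]{CHP26} compare them.
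We discuss here the works that bear on the proof.

\citet{CHP26} is the closest, and contains the only earlier proof of Theorem~\ref{thm:main} that we know.
The algorithm is theirs.
So is the idea of running boosting, in the analysis only, on the examples that $f$ labels correctly, with fresh seeds in each round.
Our Lemma~\ref{lem:vote} is a step of their argument.
In its proof, the standard analysis of exponential weights through Hoeffding's lemma \citep[Chapter~2]{CL06} replaces their calculus estimate for AdaBoost.

\citet{MY16} introduced the pruning of a vote by sampling, with the number of voters governed by the dual VC dimension.
\citet{DMY16} reduce agnostic to realizable compression by fitting the examples on which a best concept is correct.
We borrow from them the idea of comparing with $f$ on the sample, rather than under a conditional distribution.

\citet{Haussler92}, following Pollard, studied uniform convergence in the relative distance $|r-s|/(r+s+\nu)$.
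Lemma~\ref{lem:transfer} is a bound of this type, written multiplicatively.
Its proof is the double-sample argument of \citet{VC71} with an offset term, as in \citet{LRS15} and \citet{ZH18}.

\citet{Dudley78} bounded the packing numbers of VC classes by restricting to random coordinates.
Together with chaining, this yields Lemma~\ref{lem:rad} up to the constant.
\citet{CM20} give an elementary treatment of the corresponding sampling theorem, also through packings.
Our proof is still a form of chaining and uses Dudley's random coordinates, but it merges the packing bound and the maximal inequality into one computation.

More recently, \citet{Hogsgaard26} and \citet{CLZ26} sharpened the generalization bounds for realizable boosting.
Their bounds concern votes with a large margin on every training example, a property that the output of Algorithm~\ref{alg:main} need not have.

\section{Notation and Preliminaries}\label{sec:notation}

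Write $[k]=\{1,\dots,k\}$, $\Ln(x)=\max\{1,\ln x\}$, and $\sign(0)=1$.
For a sample $S$, $\err_S(h)$ is the fraction of its examples that $h$ misclassifies, and $S|_I$ is the sequence of examples selected by a tuple of indices $I$.
For $\cB\subseteq\{\pm1\}^{\cX}$, the class of majority votes of $T$ members of $\cB$, with repetition allowed, is
\[
  \sign(\cB^{(T)})=\{\sign(h_1+\dots+h_T): h_1,\dots,h_T\in\cB\}.
\]

The \emph{patterns} of a class $\cG$ on points $x_1,\dots,x_k$, not necessarily distinct, are the vectors $(g(x_1),\dots,g(x_k))$ with $g\in\cG$.
Its \emph{VC dimension} is the largest $k$ for which some $k$ points carry all $2^k$ patterns.
The \emph{dual VC dimension} of $\cH$ is the VC dimension of the class of maps $h\mapsto h(x)$, $x\in\cX$, on the domain $\cH$.
The letter $\sigma$ always denotes a vector of independent uniform signs, independent of everything else.

We work under the conventions of \citet{CHP26}: $\cX$ is countable and $n$ is even, and the cost bounds treat $\cW$ as an oracle and $\delta_0$ as a constant.
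If $d=0$, we read $d\Ln(\,\cdot\,/d)$ as $0$.

\section{Algorithm and Overview of Analysis}\label{sec:overview}

Algorithm~\ref{alg:main} restates the method of \citet{CHP26}, with all parameters unchanged.
This section outlines the analysis, and Appendices~\ref{app:proof}--\ref{app:deferred} give it in full.

\begin{algorithm}[ht]
\caption{Agnostic boosting \citep{CHP26}}\label{alg:main}
\textbf{Input:} a sample $S=((x_i,y_i))_{i\in[n]}$, and $\delta,\cW,\delta_0,m_0,\theta,d^*$.
\begin{enumerate}
\item Set
$R=\Big\lceil\dfrac{\ln n}{\theta^2}\Big\rceil$,\quad
$M=\Big\lceil\dfrac{\ln(5R/\delta)}{\ln(1/\delta_0)}\Big\rceil$,\quad
$T=\Big\lceil\min\Big\{R,\ 260^2\,\dfrac{4d^*+2}{\theta^2}\Big\}\Big\rceil$.
\item Split $S$ into its first half $S_1$ and its second half $S_2$.
\item For each $r\in[R]$, run $\cW$ with $M$ fresh seeds on each of the samples $S_1|_I$, $I\in[n/2]^{m_0}$, and collect the outputs in $\cB_r$. Put $\cB=\cB_1\cup\dots\cup\cB_R$.
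\item Return a vote $v\in\sign(\cB^{(T)})$ minimizing $\err_{S_2}$.
\end{enumerate}
\end{algorithm}

Fix $f\in\cF$.
On the examples of $S_1$ that $f$ labels correctly, $\cW$ is an ordinary weak learner.
Boosting and pruning therefore show that, with high probability, some $g\in\sign(\cB^{(T)})$ is correct on all of them (Lemma~\ref{lem:vote}).
This vote is among the candidates in the last step, so
\begin{equation}\label{eq:two}
  \err_{S_2}(v)\le\err_{S_2}(g)
  \qquad\text{and}\qquad
  \err_{S_1}(g)\le\err_{S_1}(f).
\end{equation}

To join these inequalities we follow the cycle $\cD\to S_2\to S_1\to\cD$, carrying $v$ along the first arrow, $g$ along the second, and $f$ along the third.
For a suitable offset $c$ and a factor $\kappa$ near $1$, each arrow multiplies $\err+c$ by at most $\kappa$ (Lemma~\ref{lem:transfer}).
Hence
\[
  \err_{\cD}(v)+c\le\kappa^3(\err_{\cD}(f)+c).
\]
We never need to estimate the population error of $g$.
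The lemma allows $\kappa=1+O(\sqrt{\beta/c})$, where $\beta=\tilde O(Td/n)$.
The algorithm does not use $c$, so we may take $c$ of order $\err_{\cD}(f)+\beta$.
This gives excess error $O(\sqrt{\err_{\cD}(f)\beta}+\beta)$.

\section{Conclusion}\label{sec:conclusion}

The guarantee of Algorithm~\ref{alg:main} rests on the two empirical comparisons in \eqref{eq:two}.
Establishing them and transferring them to $\cD$ takes only pattern counting and Hoeffding's lemma.
The running time is unchanged, so our argument does not address the question of \citet{CHP26} whether near-optimal sample complexity is possible in time polynomial in all parameters.

\appendix

\section{Formal proof of Theorem~\ref{thm:main}}\label{app:proof}

We prove the following explicit statement.
Inequality \eqref{eq:original} is the explicit bound of \citet{CHP26}, and Theorem~\ref{thm:main} is its asymptotic form.

\begin{theorem}\label{thm:full}
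Let $\cW$ be as in Definition~\ref{def:weak}, with $\gamma_0,\eps_0,\delta_0\in(0,1)$ and $\theta=(\gamma_0-\eps_0)/2>0$, and let $\cH$ have VC dimension $d$ and dual VC dimension $d^*$.
Fix $\cD$ and $\delta\in(0,1)$, let $T$ be as in Algorithm~\ref{alg:main}, and put
\[
  \beta=\frac{Td\Ln(en/d)+\ln(5/\delta)}{n}.
\]
With probability at least $1-\delta$ over $S\sim\cD^n$ and the seeds, the output $v$ satisfies
\begin{equation}\label{eq:bound}
  \err_{\cD}(v)\le\errst+10\sqrt{\errst\beta}+142\beta .
\end{equation}
In particular, with $d'=4Td\ln(4eT)$,
\begin{equation}\label{eq:original}
  \err_{\cD}(v)\le\errst
  +10\sqrt{\errst\cdot\frac{d'\Ln\frac{10en}{d'}+\ln\frac5\delta}{n}}
  +182\cdot\frac{d'\Ln\frac{10en}{d'}+4\ln\frac5\delta}{n}.
\end{equation}
If $n=\Omega(\max\{T,\ln(1/\delta)\})$, the algorithm makes $O(n^{m_0+3})$ calls to $\cW$ and takes time at most $\Eval_{\cH}(1)\cdot n^{O(m_0T)}$.
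\end{theorem}

We use two lemmas, both proved in Appendix~\ref{app:deferred}.
The first passes between the distribution and the two halves of the sample.

\begin{lemma}\label{lem:transfer}
Let $\cG\subseteq\{\pm1\}^{\cX}$ have at most $N$ patterns on any $n$ points, and let $S_1,S_2\sim\cD^{n/2}$ be independent.
Let $c>0$, $\lambda\in(0,1)$, and $\kappa=(1+\lambda)/(1-\lambda)$.
Let $P$ and $Q$ be any two of $\cD,S_1,S_2$.
Then, with probability at least $1-Ne^{-2\lambda^2cn}$,
\begin{equation}\label{eq:transfer}
  \err_P(g)+c\le\kappa\,(\err_Q(g)+c)\qquad\text{for all }g\in\cG .
\end{equation}
\end{lemma}

The second supplies the vote $g$ in \eqref{eq:two}.

\begin{lemma}\label{lem:vote}
Fix $f\in\cF$ and the half-sample $S_1$ in Algorithm~\ref{alg:main}.
With probability at least $1-\delta/5$ over the seeds, some $g\in\sign(\cB^{(T)})$ is correct on every example of $S_1$ on which $f$ is correct.
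\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:full}]
\textbf{Computational Complexity Analysis.}
We have $T\ge(\ln2)/\theta^2$, so the assumption on $n$ gives $R=O(n\ln n)$ and $M=O(n)$.
The number of calls is therefore $RM(n/2)^{m_0}=O(n^{m_0+3})$, and this also bounds $|\cB|$.
The last step tests at most $|\cB|^T$ votes, using $O(nT)$ evaluations for each.
The total time is at most $\Eval_{\cH}(1)\cdot n^{O(m_0T)}$.

\medskip\noindent
\textbf{Generalization Error Analysis.}
The pattern of a vote is determined by the patterns of its voters.
By Fact~\ref{fact:sauer}, $\sign(\cH^{(T)})$ thus has at most $N=\exp(Td\Ln(en/d))$ patterns on $n$ points.
Fix $f\in\cF$ and set
\[
  c=\err_{\cD}(f)+200\beta,\qquad \lambda=\sqrt{\beta/(2c)}\le1/20,
\]
so that $Ne^{-2\lambda^2cn}=Ne^{-\beta n}=\delta/5$.
Apply Lemma~\ref{lem:transfer} to $\sign(\cH^{(T)})$ with $(P,Q)=(\cD,S_2)$ and $(S_2,S_1)$, and to $\{f\}$ with $(P,Q)=(S_1,\cD)$.
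With probability at least $1-\delta$, these three conclusions hold and Lemma~\ref{lem:vote} provides a vote $g$.
It satisfies \eqref{eq:two}, and so
\begin{align*}
  \err_{\cD}(v)+c
  &\le\kappa\,(\err_{S_2}(v)+c)
  \le\kappa\,(\err_{S_2}(g)+c)\\
  &\le\kappa^2(\err_{S_1}(g)+c)
  \le\kappa^2(\err_{S_1}(f)+c)
  \le\kappa^3(\err_{\cD}(f)+c).
\end{align*}
For $\lambda\in[0,1/20]$ we have $\kappa^3-1\le5\sqrt2\,\lambda$, since $\kappa^3$ is convex in $\lambda$ and $(21/19)^3-1<\sqrt2/4$.
Hence
\[
  \err_{\cD}(v)-\err_{\cD}(f)\le(\kappa^3-1)\cdot2c\le10\sqrt{\beta c}\le10\sqrt{\err_{\cD}(f)\beta}+142\beta .
\]
Now let $\err_{\cD}(f)$ decrease to $\errst$ along a sequence in $\cF$.
The events on which this bound on $\err_{\cD}(v)$ holds decrease to the event \eqref{eq:bound}, which therefore has probability at least $1-\delta$.

To deduce \eqref{eq:original}, write $\ell=\ln(4eT)\ge1$.
Then $\Ln(en/d)\le\Ln(en/d')+\ln(4T\ell)\le3\ell\Ln(en/d')$, so $Td\Ln(en/d)\le d'\Ln(10en/d')$.
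\end{proof}

\section{Auxiliary results}\label{app:aux}

These are the two results that we quote; see \citet[Lemmas~6.10 and~B.7]{UML}.

\begin{fact}[Sauer--Shelah]\label{fact:sauer}
A class of VC dimension at most $q$, where $q\ge1$, has at most $(ek/q)^q$ patterns on any $k\ge q$ points.
\end{fact}

The bound $\exp(q\Ln(ek/q))$ then holds for all $k\ge1$ and $q\ge0$.
Indeed, $2^k\le e^q$ when $k<q$, and there is only one pattern when $q=0$.

\begin{fact}[Hoeffding's lemma]\label{fact:hoeffding}
If $X$ takes values in $[-1,1]$ and $s\in\mathbb{R}$, then $\E e^{sX}\le e^{s\E X+s^2/2}$.
In particular, $\E e^{\ip{\sigma}{w}}\le e^{\|w\|_2^2/2}$ for every real vector $w$.
\end{fact}

\section{Deferred proofs}\label{app:deferred}

\begin{proof}[Proof of Lemma~\ref{lem:transfer}]
Put $\Psi(P,Q)=\sup_{g\in\cG}\,[(1-\lambda)\err_P(g)-(1+\lambda)\err_Q(g)]$.
Inequality \eqref{eq:transfer} fails exactly when $\Psi(P,Q)>2\lambda c$.
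By Markov's inequality, it suffices to show that $\E e^{\lambda n\Psi(P,Q)}\le N$.

Take first $(P,Q)=(S_2,S_1)$.
Let $a,b\in\{0,1\}^{n/2}$ indicate the mistakes of $g$ on $S_1$ and on $S_2$.
Given the samples, at most $N$ pairs $(a,b)$ occur as $g$ ranges over $\cG$.
Swap the $i$th examples of $S_1$ and $S_2$ whenever $\sigma_i=-1$.
This preserves the joint law of the samples, multiplies $b_i-a_i$ by $\sigma_i$, and leaves $a_i+b_i$ unchanged.
Bounding the supremum by a sum gives
\[
  \E e^{\lambda n\Psi(S_2,S_1)}
  \le\E_{S_1,S_2}\sum_{(a,b)}\E_\sigma\exp\Big(2\lambda\ip{\sigma}{b-a}-2\lambda^2\sum_i(a_i+b_i)\Big)\le N,
\]
because each summand is at most $1$, by Fact~\ref{fact:hoeffding} and $(b_i-a_i)^2\le a_i+b_i$.

Since $\err_{\cD}(g)$ is the mean of each empirical error,
\[
  \Psi(\cD,S_1)\le\E_{S_2}\Psi(S_2,S_1)
  \qquad\text{and}\qquad
  \Psi(S_2,\cD)\le\E_{S_1}\Psi(S_2,S_1).
\]
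Jensen's inequality gives the claim for these two pairs.
Exchanging $S_1$ and $S_2$ gives the others.
\end{proof}

For pruning we need to bound $\Rad(A)=\E\max_{a\in A}\ip{\sigma}{a}$ for a set $A$ of sign vectors with few patterns.

\begin{lemma}\label{lem:rad}
Let $q\ge1$ be an integer.
Suppose that the nonempty set $A\subseteq\{\pm1\}^T$ has at most $2(ek/q)^q$ patterns on any $k\ge q$ coordinates, with repetition allowed.
Then $\Rad(A)\le34\sqrt{2qT}$.
\end{lemma}

\begin{proof}
For $j\ge0$, let $\rho_j$ be the largest value of $\Rad(A')$ over nonempty $A'\subseteq A$ with $|A'|\le e^{4jq}$.
Then $\rho_0=0$, and $\rho_j=\Rad(A)$ for large $j$.

Fix $j$ and a set $A'$ attaining $\rho_{j+1}$.
Draw $k=(4^j-1)q$ coordinates uniformly and independently.
For $a,b\in A'$, write $a\sim b$ if they agree on all of these coordinates.
There are at most $e^{4jq}$ equivalence classes: one if $j=0$, and at most $2(e4^j)^q\le e^{4jq}$ otherwise.
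Choose a representative of each class, without looking at $\sigma$.
Comparing each vector with its representative gives
\[
  \rho_{j+1}\le\rho_j+\E Y,\qquad\text{where } Y=\max_{a\sim b}\ip{\sigma}{a-b}.
\]
Define $s>0$ by $2s^2T=k+q=4^jq$.
If $a$ and $b$ differ in a fraction $p$ of the $T$ coordinates, then independence and Fact~\ref{fact:hoeffding} give
\[
  \E\big[\mathbf{1}_{\{a\sim b\}}\,e^{s\ip{\sigma}{a-b}}\big]
  \le e^{-kp}\cdot e^{2s^2Tp}=e^{qp}\le e^q .
\]
Summing over pairs and using Jensen's inequality, we get $e^{s\E Y}\le|A'|^2e^q\le e^{(8j+9)q}$.
Thus $\rho_{j+1}-\rho_j\le(8j+9)2^{-j}\sqrt{2qT}$.
The lemma follows because $\sum_{j\ge0}(8j+9)2^{-j}=34$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:vote}]
Let $J=\{i\in[n/2]:f(x_i)=y_i\}$.
If $J$ is empty, any vote will do.
Otherwise, define $h_1,\dots,h_R$ in turn, writing $u_i(r)=y_ih_r(x_i)$.
Give each example $i\in J$ the weight $\exp(-\theta\sum_{r'<r}u_i(r'))$.
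Let $Z_r$ be the total weight and $\cD_r$ the distribution obtained by normalizing.
Let $h_r$ be the first member of $\cB_r$ that maximizes $\cor_{\cD_r}$.

Condition on the seeds of the rounds before $r$, which determine $\cD_r$.
Since $\cor_{\cD_r}(f)=1$, the learner $\cW$ reaches correlation $\gamma_0-\eps_0=2\theta$ on a sample from $\cD_r^{m_0}$ with probability at least $1-\delta_0$.
By averaging, the same holds for some fixed sample $S_1|_I$, with the probability over the seed alone.
Round $r$ tries that sample with $M$ fresh seeds, so $\cor_{\cD_r}(h_r)<2\theta$ with probability at most $\delta_0^M\le\delta/(5R)$.
Hence, with probability at least $1-\delta/5$, we have $\cor_{\cD_r}(h_r)\ge2\theta$ for every $r$.
Fix such an outcome.

By Fact~\ref{fact:hoeffding}, $Z_{r+1}/Z_r=\E_{(x,y)\sim\cD_r}e^{-\theta yh_r(x)}\le e^{-3\theta^2/2}$.
Also $Z_1=|J|\le n\le e^{\theta^2R}$.
For every $i\in J$, the margin $\mu_i=\frac1R\sum_{r\in[R]}u_i(r)$ therefore satisfies
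\[
  e^{-\theta R\mu_i}\le Z_{R+1}\le e^{-\theta^2R/2},
  \qquad\text{that is,}\qquad \mu_i\ge\theta/2 .
\]
If $T=R$, take $g=\sign(h_1+\dots+h_R)$.

Otherwise $T\ge260^2\cdot2q/\theta^2$, where $q=d^*+1$.
Draw $r_1,\dots,r_T$ and $r'_1,\dots,r'_T$ uniformly and independently from $[R]$.
For every draw, the vectors $(u_i(r_t))_{t\in[T]}$, $i\in J$, satisfy the hypothesis of Lemma~\ref{lem:rad}: apply Fact~\ref{fact:sauer} to the dual class, with a factor $2$ for the label $y_i$.
By Jensen's inequality, and by swapping $r_t$ with $r'_t$ whenever $\sigma_t=-1$,
\begin{align*}
  \E\max_{i\in J}\sum_{t}\big(\mu_i-u_i(r_t)\big)
  &\le\E\max_{i\in J}\sum_{t}\sigma_t\big(u_i(r'_t)-u_i(r_t)\big)\\
  &\le2\E\max_{i\in J}\sum_{t}\sigma_tu_i(r_t)
  \le68\sqrt{2qT}\le\frac{68}{260}\,\theta T<\frac{\theta T}{2}.
\end{align*}
Since $\mu_i\ge\theta/2$, some draw has $\sum_tu_i(r_t)>0$ for all $i\in J$.
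For that draw, take $g=\sign(h_{r_1}+\dots+h_{r_T})$.
\end{proof}

\end{document}
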